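# Cumulative Distance Bounds for the Modified Subgradient Method of Camerini et al.

Claude

*Autonomous unpublished manuscript*

Kim and Ahn bounded the gain of one step of the modified subgradient method over one standard step. This article bounds the decrease in the distance to an optimal solution over a block of steps. The method is unchanged, with deflection parameters $1\le\gamma_k\le2$ and step factors $0<\lambda\le\lambda_k\le1$. In any dimension, suppose that the $\lambda_k$ stay away from 1 and that consecutive subgradients are collinear up to an angle $\varphi$. Then the guaranteed average decrease of the squared distance grows by a factor of order $1/\varphi$, apart from logarithmically many steps. In two dimensions neither extra hypothesis is needed for a gain in order: the best error among $N$ iterates is $O(1/N)$ for every convex function with a minimizer, and $O(1/N^2)$ if the gradient is Lipschitz. For $\lambda_k=1$, examples show that the order $1/N$ is exact, and that the worst-case order returns to $N^{-1/2}$ for each constant $\gamma<1$ and in three dimensions.

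## 1. INTRODUCTION

The problem studied here is to minimize a convex function $f:R^n\to R$ whose minimum $f^*$ is attained and known. Poljak's subgradient method [11] reaches accuracy $\varepsilon$ in $O(G^2R^2/\varepsilon^2)$ iterations, where $G$ bounds the subgradients and $R$ is the initial distance to a solution. It is slow in narrow ravines, where successive subgradients are nearly opposite.

Camerini, Fratta, and Maffioli [2] counter this zigzagging by adding a multiple of the previous direction to the subgradient. The multiple is controlled by a parameter $\gamma_k\in[0,2]$, for which they recommended the value 1.5.

Kim and Ahn [6] proved that a modified step ends at least as close to every solution as a standard step from the same point, and they bounded the gain from below. Their bound vanishes at $\gamma_k=2$, and it does not say how much is gained over many steps. Brännlund [1] showed that the modification arises from an optimal choice of step and direction. Efficiency estimates for related methods are given in [1,7,12], but they are of no better order than those for the standard method. The standard estimates for smooth functions are tight already in two variables [5]. Faster rates are known for other algorithms, including a conjugate-gradient variant of Poljak's method on quadratics [4], cutting-plane methods in fixed dimension [8], and methods that store several cuts [3], which converge linearly on piecewise-smooth functions with quadratic growth [13].

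This article shows that for $1\le\gamma_k\le2$ the gains accumulate and improve the order of convergence of the original method. The orders of the iteration bounds compare as follows, for step factors bounded away from zero.

| Setting | From [6] | Here |
|---|---|---|
| Any $n$, subgradients within $w$ of a line through 0 | $G^2R^2/\varepsilon^2$ | $GwR^2/\varepsilon^2$ |
| Any $n$, maximum of two convex functions with $L$-Lipschitz gradients | $G^2R^2/\varepsilon^2$ | $G\sqrt L\,R^2/\varepsilon^{3/2}$ |
| $n=2$, any convex function | $G^2R^2/\varepsilon^2$ | $GR/\varepsilon$ |
| $n=2$, $L$-Lipschitz gradient | $LR^2/\varepsilon$ | $\sqrt{LR^2/\varepsilon}$ |

The first two rows require step factors bounded away from 1, and they omit an additive logarithm. The last two include the unit factor treated in [6]. To our knowledge, no earlier bound for this method improves on the standard order for any of these classes. Some restriction on $f$ or $n$ is unavoidable, as Section 4 shows.

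## 2. PRELIMINARIES

Fix an optimal solution $x^*$. Write $f_k=f(x^k)-f^*$, and let $g^k$ be any subgradient of $f$ at $x^k$. Starting from $x^1$ and $s^0=0$, the modified method is

$$x^{k+1}=x^k-\lambda_k\frac{f_k}{|s^k|^2}s^k,\qquad s^k=g^k+\beta_ks^{k-1},\qquad 0<\lambda\le\lambda_k\le1, \tag{1}$$

$$\beta_k=\begin{cases}-\gamma_k\,(s^{k-1}\cdot g^k)/|s^{k-1}|^2,& s^{k-1}\cdot g^k<0,\\ 0,&\text{otherwise},\end{cases}\qquad 0\le\gamma_k\le2. \tag{2}$$

It stops if $f_k=0$. The standard method is the case $\gamma_k=0$. Put

$$r_k=|x^k-x^*|,\qquad t_k=|x^{k+1}-x^k|=\lambda_kf_k/|s^k|,\qquad E_k=s^k\cdot(x^{k+1}-x^*).$$

The first lemma is essentially due to Camerini et al. [2].

**LEMMA 2.1:** While $f_k>0$, we have $0<|s^k|\le|g^k|$ and

$$E_k=g^k\cdot(x^k-x^*)-\lambda_kf_k+\beta_kE_{k-1}\ge0, \tag{3}$$

$$r_k^2-r_{k+1}^2=t_k^2+2t_kE_k/|s^k|. \tag{4}$$

**PROOF:** We have $E_0=0$. If $E_{k-1}\ge0$, then $s^k\cdot(x^k-x^*)=g^k\cdot(x^k-x^*)+\beta_kE_{k-1}\ge f_k$. Thus $s^k\ne0$ and (3) holds. Expanding a square gives (4). If $\beta_k>0$, then $|s^k|^2=|g^k|^2-\gamma_k(2-\gamma_k)(s^{k-1}\cdot g^k)^2/|s^{k-1}|^2$. ■

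The main theorem of Kim and Ahn can be stated in the following equivalent form [6, Eq. (15)].

**THEOREM 2.1:** Let $\lambda_k=1$ and $s^{k-1}\cdot g^k<0$, and let $\bar x^{k+1}=x^k-f_kg^k/|g^k|^2$. Then

$$r_{k+1}^2\le|\bar x^{k+1}-x^*|^2-f_k^2\left(|s^k|^{-2}-|g^k|^{-2}\right).$$

With Poljak's estimate $|\bar x^{k+1}-x^*|^2\le r_k^2-f_k^2/|g^k|^2$, this gives their bound

$$r_k^2-r_{k+1}^2\ge t_k^2. \tag{5}$$

Thus (5) omits the last term of (4). That term is linear in the step length, and it is the source of the improvement below.

For nonzero vectors, $\sin(a,b)$ denotes the sine of the angle between the lines they span. It satisfies the triangle inequality, and $|a|\sin(a,b)$ is the distance from $a$ to the line spanned by $b$.

## 3. STRONGER CONVERGENCE PROPERTIES

Throughout this section $1\le\gamma_k\le2$. The letter $C$ denotes positive constants that depend only on $\lambda$.

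For $\varepsilon,\tau>0$, call $I=\{p,\dots,p+N-1\}$ an *$(\varepsilon,\tau)$-block* if

$$f_k\ge\varepsilon\quad\text{and}\quad\tau^2|g^k|^2\le\varepsilon f_k\qquad(k\in I).$$

Given the first condition, the second holds with $\tau=\varepsilon/G$ if $|g^k|\le G$. It holds with $\tau=\sqrt{\varepsilon/(2L)}$ if $\nabla f$ is $L$-Lipschitz, since then $|g^k|^2\le2Lf_k$. Over a block, (5) guarantees a decrease $\lambda^2\tau^2N$ of the squared distance.

We use the notation

$$u^k=\frac{g^k}{|g^k|},\qquad v^k=\frac{s^k}{|s^k|},\qquad h_k=\frac{|g^k|}{|s^k|}\ge1,\qquad b_k=\frac{\beta_k|s^{k-1}|}{|s^k|},$$

$$F_k=\frac{f_k}{\varepsilon},\qquad T_k=\frac{t_k}{\lambda\tau},\qquad\kappa=\frac{r_p}{\lambda\tau},\qquad\Lambda=\ln(3\kappa).$$

For $k\ge2$, (1) reads

$$v^k=h_ku^k+b_kv^{k-1}. \tag{6}$$

On a block, $f_k/|g^k|\ge\tau\sqrt{F_k}$ and $t_k\le r_p$, so

$$1\le h_k\sqrt{F_k}\le T_k\le\kappa. \tag{7}$$

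If $k-1,k\in I$, then $f_k\le f_{k-1}+|g^k|t_{k-1}$ gives $F_k\le T_{k-1}^2+\sqrt{F_k}\,T_{k-1}$. Hence

$$F_k\le4T_{k-1}^2. \tag{8}$$

The next lemma describes a step that is nearly collinear with its predecessor. Part (a) adapts an argument used by Radzik [10] for Newton's method in one variable.

**LEMMA 3.1:** Suppose that $k\ge2$, $f_k>0$, and $\sin(s^{k-1},s^k)\le1/2$.

(a) If $\beta_k=0$, then $(f_{k-1}/f_k)^{4/\lambda}\ge4t_{k-1}/t_k$.

(b) If $\beta_k>0$, then $b_k\ge\max\{\sqrt3,h_k\}$, $f_{k+1}\ge b_k^{\lambda/2}f_k$, and $\beta_{k+1}>0$.

**PROOF:** Let $c=v^k\cdot v^{k-1}$. If $\beta_k=0$, then $c\ge0$ by (2). Otherwise $s^k\cdot s^{k-1}=(1-\gamma_k)\,g^k\cdot s^{k-1}\ge0$, because $\gamma_k\ge1$. So in both cases $c\ge\sqrt3/2$.

(a) Convexity gives $f_{k-1}\ge f_k+c|g^k|t_{k-1}$, and here $|g^k|=\lambda_kf_k/t_k$. With $z=t_{k-1}/t_k$, Bernoulli's inequality yields

$$f_{k-1}/f_k\ge1+\lambda z/2\ge(1+z)^{\lambda/2}\ge(4z)^{\lambda/4}.$$

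(b) By (6), $1\le h_k^2=1-2b_kc+b_k^2$. Hence $b_k\ge2c\ge\sqrt3$. It follows that $h_k\le b_k$ and $b_kc\ge\sqrt{b_k}>1$. By convexity and (6),

$$f_{k+1}\ge f_k-t_k\,g^k\cdot v^k=f_k\big(1+\lambda_k(b_kc-1)\big)\ge f_k(b_kc)^{\lambda}\ge f_kb_k^{\lambda/2}.$$

Finally, $g^{k+1}\cdot(x^{k+1}-x^k)\ge f_{k+1}-f_k>0$, so $s^k\cdot g^{k+1}<0$. ■

Both main theorems use nonnegative numbers $a_k,\alpha_k$, defined on a block $I$, such that

$$\sin(s^{k-1},s^k)\le a_{k-1}+a_k,\qquad a_k\le h_k\alpha_k+b_ka_{k-1}\qquad(k-1,k\in I). \tag{9}$$

Call $k\in I$ *good* if $a_k\ge1/4$. A *run* is a maximal interval of indices of $I$ that are not good. A run $\{i,\dots,m-1\}$ is *inner* if $i-1,m\in I$, in which case these two indices are good. At most two runs are not inner.

**LEMMA 3.2:** Assume (9).

(a) Every run has at most $C\Lambda$ elements.

(b) For an inner run $J=\{i,\dots,m-1\}$, either $|J|\le C(T_{i-1}+T_m)$, or there is $j\in J$ with $\beta_j=0$ such that

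$$|J|\le C(T_{i-1}+T_m+\ln T_j)\quad\text{and}\quad\max_{j\le k\le m}\alpha_k\ge\tfrac1{12}T_m^{-13/\lambda}. \tag{10}$$

**PROOF:** Let $i<m$ be any indices in $I$ such that none of $i,\dots,m-1$ is good. By (9), Lemma 3.1 applies for $i<k<m$. By the last assertion of that lemma, there is $j\in\{i,\dots,m-1\}$ with $\beta_k=0$ for $i<k\le j$ and $\beta_k>0$ for $j<k<m$. Multiplying the inequalities of Lemma 3.1 and using (7), we get

$$4^{\,j-i}\le F_i^{4/\lambda}T_j,\qquad 3^{(m-1-j)/2}\le\prod_{j<k<m}b_k\le T_m^{4/\lambda}. \tag{11}$$

For (a), take $i$ and $m$ to be the first and last elements of the run, and use (7).

For (b), if $j=i$, the second part of (11) gives the first alternative. If $j>i$, then $\beta_j=0$, and (8) and (11) give the first part of (10).

For the second part, put $\alpha=\max_{j\le k\le m}\alpha_k$ and $M_k=\max\{a_k,\alpha\}$. By (9), $M_j=\alpha$ and $M_k\le(h_k+b_k)M_{k-1}$ for $j<k\le m$. For $j<k<m$ we have $h_k+b_k\le2b_k\le b_k^3$. Also $b_m\le h_m+1$ by (6), so $h_m+b_m\le3T_m$. By (11),

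$$\tfrac14\le a_m\le3T_m^{1+12/\lambda}\alpha\le3T_m^{13/\lambda}\alpha.\qquad■$$

**THEOREM 3.1:** Let $n$ be arbitrary, and let $I=\{p,\dots,p+N-1\}$ be an $(\varepsilon,\tau)$-block. Suppose that $0<\eta\le1$, $\rho>0$, and nonzero vectors $e^1,\dots,e^{p+N}$ satisfy, for $1\le k<p+N$,

$$g^k\cdot(x^k-x^*)\ge(\lambda_k+\eta)f_k, \tag{12}$$

$$|g^k|\sin(g^k,e^k)+|s^k|\sin(e^k,e^{k+1})\le f_k/\rho. \tag{13}$$

Then

$$|x^{p+N}-x^*|^2\le|x^p-x^*|^2-\eta\rho\tau\,(N/C-\Lambda).$$

**PROOF:** Define $A_0=0$ and $A_k=f_k/\rho+\beta_kA_{k-1}$. By (3), (12), and induction, $E_k\ge\eta\rho A_k$. A second induction gives

$$|s^k|\big(\sin(s^k,e^k)+\sin(e^k,e^{k+1})\big)\le A_k. \tag{14}$$

Indeed, the case $k-1$ and the triangle inequality place $s^{k-1}$ within $A_{k-1}$ of the line spanned by $e^k$. Hence $|s^k|\sin(s^k,e^k)\le|g^k|\sin(g^k,e^k)+\beta_kA_{k-1}$, and (13) gives (14).

Put $a_k=A_k/|s^k|$ and $\alpha_k=f_k/(\rho|g^k|)$. By (14), $\sin(s^{k-1},e^k)\le a_{k-1}$ and $\sin(s^k,e^k)\le a_k$. This gives the first part of (9), and the second part holds with equality. From (4),

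$$r_k^2-r_{k+1}^2\ge t_k^2+2\eta\rho\,a_kt_k. \tag{15}$$

Let $\nu=\rho/\tau$, so that $\alpha_k\le T_k/\nu$. Consider an inner run satisfying (10), and put $T=\max_{j\le k\le m}T_k$.

- If $T^{3/2}\le\nu$, then $\alpha_k\le T^{-1/2}$ for $j\le k\le m$. The second part of (10) gives $\ln T_j\le\ln T\le CT_m$.
- If $T^{3/2}>\nu$, then $\ln T_j\le T^{1/2}\le T^2/\nu$.

Every inner run therefore satisfies

$$|J|\le C\Big(T_{i-1}+T_m+\nu^{-1}\sum_{k=i}^mT_k^2\Big).$$

Each good index has $T_k\ge1$ and adjoins at most two runs. Counting the good indices and all runs, we obtain

$$N\le C\Lambda+C\sum_{k\text{ good}}T_k+C\nu^{-1}\sum_{k\in I}T_k^2.$$

By (15), each of the last two terms is at most $C(r_p^2-r_{p+N}^2)/(\eta\rho\tau)$. ■

Condition (12) holds for every convex function when $\lambda_k\le1-\eta$. Condition (13) always holds for some $\rho$, and the vectors $e^k$ need not be known to the algorithm. For example, let $p=1$ and suppose that $\sin(g^k,g^{k+1})\le\varphi$ throughout the block. Taking $e^k=g^k$ and $e^{N+1}=e^N$, we may use $\rho=\tau/\varphi$. The guaranteed decrease per step is then of order $\eta\tau^2/\varphi$ in place of $\tau^2$.

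**COROLLARY 3.1:** In (a) and (b), let $R=r_1$ and $\eta>0$, and suppose that $\lambda_k\le1-\eta$, $|g^k|\le G$, and $f_k\ge\varepsilon$ for $k\le N$.

(a) If all $g^k$ lie within $w>0$ of a fixed line through the origin, then

$$N\le C\Big(\frac{GwR^2}{\eta\varepsilon^2}+\ln\frac{3GR}{\varepsilon}\Big).$$

(b) If $f=\max\{\psi_1,\psi_2\}$, where $\psi_1,\psi_2$ are convex with $L$-Lipschitz gradients, then

$$N\le C\Big(\frac{G\sqrt L\,R^2}{\eta\varepsilon^{3/2}}+\ln\frac{3GR}{\varepsilon}\Big).$$

(c) Let $f$ be quadratic with Hessian eigenvalues $L_1\ge L_2\ge\dots\ge L_n=\mu>0$. For any $\lambda_k\in[\lambda,1]$, the distance to $x^*$ is at least halved in every $C\sqrt{L_1L_2}/\mu$ iterations.

**PROOF:** (a) Take all $e^k$ along the line, $\tau=\varepsilon/G$, and $\rho=\varepsilon/w$.

(b) Let $d^k=\nabla\psi_1(x^k)-\nabla\psi_2(x^k)$. Take $e^k=d^k$, or any nonzero vector if $d^k=0$. The segment joining the two gradients contains $g^k$. Its point $q$ of least norm satisfies $\nabla\psi_i(x^k)\cdot q\ge|q|^2$ for $i=1,2$. Thus $f(x^k-q/L)\le f(x^k)-|q|^2/(2L)$, and so $|q|\le\omega:=\sqrt{2Lf_k}$.

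The first term in (13) is therefore at most $\omega$. If $|d^k|\le\omega$, the second term is at most $|g^k|\le2\omega$. Otherwise it is at most

$$|s^k|\,\frac{|d^{k+1}-d^k|}{|d^k|}\le\frac{2Lt_k|s^k|}{\omega}\le\omega.$$

So (13) holds with $\rho=\sqrt{\varepsilon/(18L)}$. Take $\tau=\varepsilon/G$.

(c) Here $g^k\cdot(x^k-x^*)=2f_k$, so (12) holds with $\eta=1$. Suppose that $r_k>r_p/2$ for all $k<p+N$. Then $f_k\ge\varepsilon:=\mu r_p^2/8$ for these $k$. Let every $e^k$ be the same eigenvector for $L_1$. The component of $g^k$ orthogonal to it has squared norm at most $2L_2f_k$. We may thus take $\rho^2=\varepsilon/(2L_2)$ and $\tau^2=\varepsilon/(2L_1)$. Both $r_p^2/(\rho\tau)$ and $\Lambda$ are at most $C\sqrt{L_1L_2}/\mu$. ■

For comparison, run the standard method on $f(y,z)=|y|+\delta z^2$ from $(\delta,1)$, with small $\delta$, subgradients $(\pm1,2\delta z)$, and any $\lambda_k\le1$. Inductively $|y|\le\delta$, and $z$ falls by at most $4\delta^2$ per step. Accuracy $\delta/4$ therefore takes at least $1/(8\delta^2)$ iterations. For fixed $\lambda$ and $\eta$, both (a) and (b) give $O(1/\delta)$ for the modified method.

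In two variables, conditions (12) and (13) can be dropped.

**THEOREM 3.2:** Let $n=2$, and let $I=\{p,\dots,p+N-1\}$ be an $(\varepsilon,\tau)$-block. Then

$$|x^{p+N}-x^*|\le|x^p-x^*|-\tau\big(N/C-\kappa^{12/13}\big).$$

In particular, $N\le C|x^p-x^*|/\tau$.

**PROOF:** Translate and rescale $x$ so that $x^*=0$ and $\lambda\tau=1$. Then $T_k=t_k$ and $r_p=\kappa$.

*Step 1: a first count.* For $k\in I$, choose a nonzero $e^k\perp x^k$ and put

$$a_k=\frac{v^k\cdot x^k}{r_k}=\sin(s^k,e^k),\qquad\alpha_k=\frac{u^k\cdot x^k}{r_k}=\sin(g^k,e^k).$$

The step from $x^{k-1}$ to $x^k$ reduces the component along $v^{k-1}$, leaves it nonnegative by (3), and preserves the orthogonal component. Hence

$$\sin(s^{k-1},e^k)=v^{k-1}\cdot x^k/r_k\le a_{k-1}.$$

Together with the triangle inequality and (6), this proves (9).

Next, $r_k^2-r_{k+1}^2=t_k\,v^k\cdot(x^k+x^{k+1})\ge t_ka_kr_k$, so

$$r_k-r_{k+1}\ge a_kt_k/2. \tag{16}$$

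Each good step thus reduces $r_k$ by at least $1/8$. Since $r_k$ is nonincreasing, Lemma 3.2(a) shows that every nonempty $S\subset I$ satisfies

$$|S|\le C\Lambda\Big(1+\max_{j,k\in S}|r_j-r_k|\Big). \tag{17}$$

This already gives $N\le C\kappa\Lambda$. The remaining steps remove the logarithm.

*Step 2: $\alpha_k$ seldom changes much.* Put $W=\kappa^{2/3}$ and $\varphi=\kappa^{-1/12}$. Call $k$ *irregular* if $k,k+1\in I$ and $|\alpha_{k+1}-\alpha_k|>2\varphi$. We claim that at most $C\Lambda^3\kappa^{11/12}$ indices are irregular.

Since $\sum_{k\in I}t_k^2\le\kappa^2$, at most $2\kappa^{2/3}$ of them have $\max\{t_k,t_{k+1}\}>W$. By (17), at most $C\Lambda\kappa^{3/4}$ have $r_k<\kappa^{3/4}$. Each of the others satisfies

$$\sin(e^k,e^{k+1})=\sin(x^k,x^{k+1})\le t_k/r_k\le\varphi,$$

and hence $\sin(u^k,u^{k+1})>\varphi$ by the triangle inequality.

Divide the unit circle into at most $C/\varphi$ arcs of length at most $\varphi/4$. Classify these remaining indices by the arcs containing $u^k$ and $u^{k+1}$, and by $\lfloor\log_2F_k\rfloor$ and $\lfloor\log_2F_{k+1}\rfloor$. By (7), there are at most $C\Lambda^2/\varphi^2$ classes.

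Let $j$ and $k$ lie in one class, and put $z=x^k-x^j$. Since $f_k\le2f_j$, convexity gives

$$u^j\cdot z\le(f_k-f_j)/|g^j|\le f_j/|g^j|\le W/\lambda.$$

Symmetrically, $u^k\cdot z\ge-W/\lambda$. Thus $|u^j\cdot z|\le W/\lambda+\varphi|z|/4$. The vector $x^{k+1}-x^{j+1}$ is within $2W$ of $z$, so the same argument gives $|u^{j+1}\cdot z|\le3W/\lambda+\varphi|z|/4$. The triangle inequality, applied through a vector orthogonal to $z$, now yields

$$\varphi|z|\le|z|\sin(u^j,u^{j+1})\le|u^j\cdot z|+|u^{j+1}\cdot z|\le4W/\lambda+\varphi|z|/2.$$

So $|z|\le CW/\varphi$, and by (17) each class has at most $C\Lambda W/\varphi$ elements. As $W/\varphi^3=\kappa^{11/12}$, the claim follows.

*Step 3: summation.* The runs that are not inner or that contain an irregular index have total length at most $C\Lambda^4\kappa^{11/12}\le C\kappa^{12/13}$.

Let $J=\{i,\dots,m-1\}$ be any other run, and suppose that it satisfies (10). Since $\beta_j=0$, we have $\alpha_j=a_j$. Hence

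$$\max_{j\le k\le m}\alpha_k\le a_j+C\Lambda\varphi\le a_j+C\kappa^{-1/13}.$$

If $a_j\ge t_j^{-1/2}$, then $\ln t_j\le t_j^{1/2}\le a_jt_j$. Otherwise the maximum above is at most $Ct_j^{-1/13}$, because $1\le t_j\le\kappa$, and (10) gives $\ln t_j\le Ct_m$.

The indices $i-1$ and $m$ are good, so under either alternative of Lemma 3.2(b) we get $|J|\le C\sum_{k=i-1}^ma_kt_k$. Adding the good indices and using (16), we conclude that

$$N\le C\kappa^{12/13}+C\sum_{k\in I}a_kt_k\le C\big(\kappa^{12/13}+r_p-r_{p+N}\big).\qquad■$$

**COROLLARY 3.2:** Let $n=2$ and $R=r_1$, and let $d(x)$ be the distance from $x$ to the optimal set.

(a) If $|g^k|\le G$ for all $k$, then $\min_{k\le N}f_k\le CGR/N$. If also $f-f^*\ge\mu d$ with $\mu>0$, then $d(x^k)$ is at least halved in every $CG/\mu$ iterations.

(b) If $\nabla f$ is $L$-Lipschitz, then $\min_{k\le N}f_k\le CLR^2/N^2$. If also $f-f^*\ge\mu d^2/2$ with $\mu>0$, then $d(x^k)$ is at least halved in every $C\sqrt{L/\mu}$ iterations.

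**PROOF:** Apply Theorem 3.2 with $\tau=\varepsilon/G$ in (a) and $\tau=\sqrt{\varepsilon/(2L)}$ in (b). For the error bounds, take $p=1$ and $\varepsilon=\min_{k\le N}f_k$. For the halving statements, let $x^*$ be the solution nearest to $x^p$. While $d(x^k)>r_p/2$, one may take $\varepsilon=\mu r_p/2$ in (a) and $\varepsilon=\mu r_p^2/8$ in (b). ■

The iterates stay in a ball, so a finite $G$ always exists. The method uses none of $G$, $L$, $\mu$, or $R$.

## 4. LIMITS OF THE IMPROVEMENT

In this section $\lambda_k=1$. The first theorem shows that in Corollary 3.2(a) the order $1/N$, the threshold $\gamma=1$, and the dimension are all sharp.

**THEOREM 4.1:** For each $N$ and each case below, there are a piecewise-linear convex function with Lipschitz constant at most $G$ and a starting point within $R$ of a solution for which the stated bound holds.

(a) If $n=2$ and $\gamma_k=\gamma\in[1,2]$, then $\min_{k\le N}f_k\ge GR/(120N)$.

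(b) If $n=2$ and $\gamma_k=\gamma\in[0,1)$, then $\min_{k\le N}f_k\ge c_\gamma GR/\sqrt N$, where $c_\gamma>0$ depends only on $\gamma$.

(c) If $n=3$ and the $\gamma_k$ are arbitrary, then $\min_{k\le N}f_k\ge GR/(5\sqrt N)$.

**PROOF:** (a) Let $\delta=1/(10N)$. By the intermediate value theorem, some $\theta\in[\pi/4,\pi/3]$ satisfies

$$\sin(\theta-\delta)=\gamma\cos(\theta+\delta)\sin2\theta.$$

Put $u_\pm=(\pm\cos\delta,\sin\delta)$ and $v_\pm=(\pm\cos\theta,\sin\theta)$. Then $u_\pm\cdot v_\mp=-\cos(\theta+\delta)<0$ and

$$u_\pm+\gamma\cos(\theta+\delta)\,v_\mp=\sigma v_\pm,\qquad\sigma=\frac{\sin(\theta+\delta)}{\sin2\theta}\ge\frac1{\sqrt2}. \tag{18}$$

Since $v_+\cdot v_-\ge0$, (18) also gives $\sigma\ge\cos(\theta-\delta)$. By the intermediate value theorem again, there is $\zeta\in(0,\tan\delta]$ such that

$$t(\cos\theta+\zeta\sin\theta)=2\zeta,\qquad\text{where }t=(\zeta\cos\delta+\sin\delta)/\sigma\le3\delta.$$

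Equivalently, $(\pm\zeta,1)-tv_\pm=q(\mp\zeta,1)$ with $q=1-t\sin\theta$.

Set $x^2=(\zeta,1)$, $x^1=x^2+v_-$, and

$$f(x)=\max\{0,\ u_+\cdot x,\ u_-\cdot x,\ 2v_-\cdot(x-x^2)\}.$$

The origin is optimal, and we may take $G=2$ and $R=3$. Only the last piece is active at $x^1$, so the first step has $s^1=2v_-$ and leads to $x^2$. Steps along $-v_\pm$ keep that piece nonpositive. By (18) and induction, $x^k=q^{k-2}((-1)^k\zeta,1)$ for $k\ge2$. Hence $f_k\ge0.7\sin\delta\ge\delta/2$ for $k\le N$.

(b) Let $f=\max\{0,\ell_1,\ell_2,\ell_3\}$, where

$$\ell_1=2(\delta z+y),\qquad\ell_2=(1-2\gamma)\delta z-y,\qquad\ell_3=\frac{5(y-\gamma\delta z)}{1-\gamma}.$$

When $z>0$ and $y/(\delta z)$ is near $0$, $-1$, or $1$, the only active piece is $\ell_1$, $\ell_2$, or $\ell_3$, respectively. Start at $x^1=(0,1)$, so that $x^2=(-\delta,1)/(1+\delta^2)$. For small $\delta$, with constants depending on $\gamma$, (1) and (2) give

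$$s^2=\big(\gamma-1+O(\delta^2),\,O(\delta)\big),\qquad x^3=\big(\delta+O(\delta^3),\,1+O(\delta^2)\big),$$

$$s^3=\big(5+O(\delta^2),\,O(\delta)\big),\qquad x^4=\big(O(\delta^3),\,1+O(\delta^2)\big).$$

Now $g^4=g^1$ and $s^3\cdot g^4>0$. Thus $s^4=s^1$, and $x^5$ is the projection of $x^4$ onto the line $\ell_1=0$. So $x^5=qx^2$ with $q=1+O(\delta^2)$. By homogeneity the cycle repeats exactly, scaled by $q$. If $\delta$ is a sufficiently small multiple of $N^{-1/2}$, then $f_k\ge(1-\gamma)\delta/2$ for $k\le N$. Take $R=1$ and $G=10/(1-\gamma)$.

(c) As in classical lower bounds [8,9], we use a maximum of coordinates. Let $\delta^2=1/(6N)$ and

$$f(y_1,y_2,z)=\max\{|y_1|,|y_2|\}+\delta|z|,\qquad x^1=(2\delta,\delta,1).$$

Suppose that $2\delta\ge|y_i|>|y_j|\ge\delta z$ and $1/2<z\le1$. A standard step lowers $z$ to some $z'\ge z-3\delta^2$, leaves $y_j$ fixed, and makes $|y_i|=\delta z'<|y_j|$. So the active coordinate alternates. Consecutive subgradients have inner product $\delta^2>0$, and every $\beta_k$ vanishes. Hence $z>1/2$ and $f_k\ge\delta$ for $k\le N$. Take $G=R=\sqrt2$. ■

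Example (a) also shows that Theorem 3.1 is attained up to a constant factor. Take the solution $x^*=(0,-1)$, the block $\{2,\dots,N\}$, $e^k=(1,0)$, $\eta=\rho=1/2$, and $\varepsilon=\tau=\delta/2$. As $N\to\infty$, the theorem guarantees a decrease of the squared distance that is bounded away from zero, and the true decrease is at most 5. The Kim–Ahn bound (5), even with the actual step lengths, accounts for only $\sum t_k^2\le9N\delta^2=O(1/N)$.

The last result shows that a hypothesis such as (12) is needed in Theorem 3.1.

**THEOREM 4.2:** Let $n=3$ and $\gamma_k=1$. For all large $N$, there are a convex function and an $(\varepsilon,\tau)$-block of length $N$ such that (13) holds with $\rho=1/2$ and $\tau$ is of order $1/N$, but the squared distance to the solution decreases by only $O(1/N)$.

**PROOF:** Let $\omega=\pi/N$, $c=\cos\omega$, $q=2c-1$, $\xi=\sqrt{(1-c)/(2c)}$, and $\delta=\xi/c$. Put

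$$X^k=q^k\big((-1)^k\xi,\cos k\omega,\sin k\omega\big),\qquad D^k=X^k-X^{k+1}.$$

Direct computation gives $X^{k-1}\cdot X^{k+1}=X^k\cdot X^{k+1}=|X^{k+1}|^2$. So $D^{k-1}$ and $D^k$ form an orthogonal basis of the plane orthogonal to $X^{k+1}$.

Let $\psi(y,z)=|y|+\delta|z|$ on $R\times R^2$. Its gradient $g$ at $X^k$ is orthogonal to $X^{k\pm1}$. It therefore lies in that plane, with $g\cdot D^k=-g\cdot D^{k-1}=\psi(X^k)$. Hence a step from $X^k$, with previous direction a positive multiple of $D^{k-1}$, leads to $X^{k+1}$.

Let $v=D^{-1}/|D^{-1}|$, $f(x)=\max\{\psi(x),2v\cdot x\}$, and $x^1=X^0+v$. Then $s^1=2v$ and $x^2=X^0$. The number $v\cdot X^k$ has the sign of

$$(1-c)\big(\cos k\omega-(-1)^k\big)-\sin\omega\sin k\omega.$$

This is nonpositive for $0\le k<N$. For even $k$ that is clear, and for odd $k$ it reduces to $\tan(\omega/2)\le\tan(k\omega/2)$. Thus $x^{k+2}=X^k$ for $0\le k\le N$.

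Since $q^N=1-O(1/N)$, the squared distance to the origin falls by $O(1/N)$ over the block $\{2,\dots,N+1\}$. We may take $e^k=(1,0,0)$, $\rho=1/2$, $\varepsilon=\delta/2$, and $\tau=\delta/4$, where $\delta$ is of order $1/N$. ■

## 5. CONCLUSIONS

With $1\le\gamma_k\le2$, successive steps of the modified method never form an obtuse angle. The method can then reverse its course across a ravine only by moving along it, and this reduces the distance by an amount that the one-step bound of Kim and Ahn omits. The result is a better order of convergence for convex functions of two variables and, under (12) and (13), for ravines with one steep direction in any dimension. For unit step factors and constant $\gamma$, the worst-case order in the plane changes from $N^{-1/2}$ to $N^{-1}$ exactly at $\gamma=1$, and the value recommended in [2] lies in the faster range. The constants have not been optimized, and whether the bounds of Corollary 3.1 are tight for their function classes remains open.
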